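\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Basins of attraction of star motifs in networks of reinforcement-learning agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how likely reinforcement-learning agents are to form a large star in the network model of Kianercy and Galstyan. We consider learning without exploration from uniformly random initial links. Actions are held at a pure Nash equilibrium of a symmetric two-action game, with one agent (the center) in one role and $n$ agents (the leaves) in the other. Relative to isolation, the center earns $\alpha$ from a leaf, while a leaf earns $\beta>0$ from the center and $\gamma$ from another leaf. We prove that there are three regimes. If $\gamma>0$, the basin of the spanning star has volume $e^{-\Theta(n^2)}$. If $\gamma\le0<\alpha$ and $k$ is proportional to $n$, the center keeps at least $k$ leaves with probability $\exp[-(\pi\sqrt{\alpha/\beta}+o(1))k^{3/2}]$. If $\alpha\le0$, every interior initial network converges to the spanning star. In this setting, therefore, a large spanning star is a likely outcome exactly when its center gains nothing from it.
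\end{abstract}

\maketitle

\section{Introduction}

Agents who reinforce their profitable contacts build a network as they learn. Such a process usually has many stable outcomes. Linear analysis lists them, but it does not say which will be seen. For that one needs the sizes of their basins of attraction, a question raised for oscillator networks in Ref.~\cite{WSG}.

Kianercy and Galstyan~\cite{KG} described the joint learning of partners and actions by coupled replicator equations. In the absence of exploration they found that stars are the building blocks of the stable networks. They established the linear (marginal) stability of stars of every size, for the prisoner's dilemma and for coordination games, when equilibrium play pays more than isolation. Their simulations indicated that larger stars have smaller basins, but they gave no rate.

Stars also appear in related models. For a reciprocal variant of the process of Skyrms and Pemantle~\cite{SP}, Kious and Tarr\`es~\cite{KT} proved that each balanced star forest is reached with positive probability. Hubs occupied by doves occur in simulations of hawk--dove games with adaptive ties~\cite{Foley}. Riedl and Smead~\cite{RS} classified the stable topologies of a partner-choice dynamics between fixed types. Panageas and Piliouras~\cite{PP} computed replicator basins for coordination games on a given star, where the actions are learned and the network is fixed. We know of no estimate of how the probability of learning a star depends on its size in the model of Ref.~\cite{KG}.

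Here we give matching upper and lower bounds on this probability. As in the three-agent examples of Ref.~\cite{GKA}, we hold the actions at an equilibrium and let the links evolve. We treat every pure equilibrium in which the leaves prefer the center to isolation, without exploration and with uniformly random initial links. For the games in which Ref.~\cite{KG} found stable stars, the star with $n$ leaves attracts a fraction $e^{-\Theta(n^2)}$ of all initial networks on $n+1$ agents. This measures how far the local result is from a global one. Anti-coordination games were set aside in Ref.~\cite{KG} as qualitatively similar, but they have two further regimes. In one the star attracts every interior initial network. In the other its basin decays exponentially in $n^{3/2}$, and we find the constant in the exponent. This last law is our main result.

The paper is arranged as follows. Section~\ref{sec:model} sets up the dynamics. Section~\ref{sec:basins} states the theorem, proves its short parts and explains the rest. Section~\ref{sec:disc} discusses its scope. The remaining proofs are in the appendices.

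\section{Link Dynamics via Reinforcement Learning}
\label{sec:model}

Let $c_{xy}$ be the probability that agent $x$ chooses agent $y\neq x$. A game takes place when the choice is mutual, and $x$ then earns $A_{xy}$, measured relative to isolation. Without exploration, the link equations of Ref.~\cite{KG} are
\begin{equation}
\frac{\dot c_{xy}}{c_{xy}}=A_{xy}c_{yx}-R_x,\qquad R_x=\sum_y A_{xy}c_{xy}c_{yx}.
\label{rep}
\end{equation}
We use the standard logarithmic coordinates (see, e.g., Ref.~\cite{Hof}), which we call scores:
\begin{equation}
\dot q_{xy}=A_{xy}c_{yx},\qquad X_{xy}=e^{q_{xy}},\qquad c_{xy}=g_xX_{xy},\qquad g_x=1\Big/\sum_yX_{xy}.
\end{equation}
The initial weights $E_{xy}=X_{xy}(0)$ are independent exponential variables of mean one. The initial network is then uniform on the product of simplices, so probabilities are normalized volumes.

\subsection{Two-action games}

Let $(i,j)$ be a pure Nash equilibrium of a symmetric two-action game with matrix $(a_{ij})$. Agent $0$, the center, plays $i$. Agents $1,\dots,n$, the leaves, play $j$. Pure actions do not change under the coupled equations of Ref.~\cite{KG}, so this is an invariant face of that model. The payoffs are
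\begin{equation}
A_{0y}=\alpha=a_{ij},\qquad A_{y0}=\beta=a_{ji},\qquad A_{yz}=\gamma=a_{jj},
\end{equation}
for leaves $y,z$. We assume $\beta>0$ throughout. The equilibrium condition gives $\alpha\ge\gamma$. In the prisoner's dilemma and in coordination games, $i=j$ and $\alpha=\beta=\gamma$.

For a leaf $y$, write $c_y=c_{0y}$ for its share of the center's attention, and $m_y=c_{y0}$. With $z$ running over the other leaves, put $Z_y=\sum_zX_{yz}$ and $\hat c_{yz}=X_{yz}/Z_y$. Then $\theta_y=\ln[m_y/(1-m_y)]$ satisfies
\begin{equation}
\dot\theta_y=\beta c_y+\rho_y,\qquad \rho_y=-\frac{\dot Z_y}{Z_y}=-\gamma\sum_z\hat c_{yz}c_{zy}.
\label{theta}
\end{equation}
In particular, $m_y$ is strictly increasing when $\gamma\le0$. For two leaves,
\begin{equation}
\frac{d}{dt}(X_{yz}X_{zy})^{-1/2}=-\gamma\,\frac{g_yX_{yz}+g_zX_{zy}}{2\sqrt{X_{yz}X_{zy}}},
\label{pair}
\end{equation}
and the fraction on the right is at least $\sqrt{g_yg_z}$.

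\subsection{An increasing quadratic form}

Suppose $\alpha>0$. Put $\nu_0=\beta/\alpha$ and $\nu_y=1$ for leaves, and put $\sigma_{0y}=\sigma_{y0}=\alpha$ and $\sigma_{yz}=\gamma$. The dynamics becomes
\begin{equation}
\dot q=S\nabla\Phi(q),\qquad (Su)_{xy}=\sigma_{xy}u_{yx},\qquad \Phi(q)=\sum_x\nu_x\ln\sum_ye^{q_{xy}}.
\end{equation}
If $\gamma=0$, the scores between leaves are constant. We then treat them as parameters, and the only pairs that carry coordinates are the spokes $\{0,y\}$.

Since $\Phi$ is convex, a tangent vector, or the difference of two solutions, obeys $\dot u=SD(t)u$ with $D(t)$ positive semidefinite. Here $D$ is the Hessian of $\Phi$ or an average of it, and its norm is bounded independently of $n$. Hence
\begin{equation}
\Omega(u)=\tfrac12\langle u,S^{-1}u\rangle=\sum_{\{x,y\}}\frac{u_{xy}u_{yx}}{\sigma_{xy}}
\qquad\text{satisfies}\qquad \frac{d}{dt}\Omega(u)=\langle u,Du\rangle\ge0.
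\label{cone}
\end{equation}
For each pair $e=\{x,y\}$ with $x<y$, let $u_e^\pm=(u_{xy}\pm\operatorname{sgn}(\sigma_{xy})u_{yx})/\sqrt2$. Then $\Omega=\sum_e[(u_e^+)^2-(u_e^-)^2]/(2|\sigma_e|)$.

\section{Basins of Star Motifs}
\label{sec:basins}

Call a leaf \emph{attached} if $m_y(t)\to1$ and $\liminf c_y(t)>0$. Let $V(n,k)$ be the probability that at least $k$ leaves are attached. If all are attached, then $\rho_y\to0$, each $1-m_y$ decays exponentially, and the shares converge. Thus $V(n,n)$ is the volume of the basin of the spanning star, with arbitrary positive link weights at the center.

\begin{theorem}
Fix $\beta>0$ and $\alpha\ge\gamma$, and consider Eq.~\eqref{rep} with the actions held as above and a uniformly random initial network.
\begin{enumerate}
\item[(i)] If $\gamma>0$, there is a constant $C$ such that $e^{-Cn^2}\le V(n,n)\le e^{-n^2/C}$ for all large $n$.
\item[(ii)] If $\gamma\le0<\alpha$, then for each fixed $\kappa\in(0,1]$, uniformly in $\kappa n\le k\le n$ as $n\to\infty$,
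\begin{equation}
V(n,k)=\exp\Big[-\Big(\pi\sqrt{\alpha/\beta}+o(1)\Big)k^{3/2}\Big].
\label{main}
\end{equation}
\item[(iii)] If $\alpha\le0$, then for every $n$, every interior initial network converges to the spanning star. In particular $V(n,n)=1$.
\end{enumerate}
\end{theorem}

All three cases occur in a single Chicken game as the isolation parameter $C_I$ of Ref.~\cite{KG} varies. Take $(a_{11},a_{12},a_{21},a_{22})=(3,1,4,0)+C_I$ and $(i,j)=(1,2)$. The three regimes are $C_I>0$, $-1<C_I\le0$ and $-4<C_I\le-1$.

Below, $n$ is large and $C$ denotes positive constants independent of $n$, which may change from line to line.

\subsection{Leaves that gain from each other}

We prove the upper bound in (i). The velocity $\dot q$ is a tangent vector, so by Eq.~\eqref{cone}
\[
\Omega(\dot q)=\beta\sum_yc_ym_y+\gamma\sum_{y<z}c_{yz}c_{zy}
\]
is nondecreasing. On the basin its limit is $\beta$. The nonnegative payoffs of the leaves therefore satisfy $\sum_yR_y\le2\beta$ at all times. As $d\ln g_y/dt=-R_y$, at least half of the leaves have $g_y(t)\ge e^{-4\beta}g_y(0)$ for $t\le n$.

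Except with probability $e^{-n^2/C}$, at most $n/4$ leaves have $g_y(0)<1/(2n)$, because these events are independent and each has probability at most $e^{-n/C}$. So there are $n/4$ leaves with $g_y\ge e^{-4\beta}/(2n)$ on $[0,n]$. The quantity differentiated in Eq.~\eqref{pair} stays positive, so every pair of these leaves has $\sqrt{E_{yz}E_{zy}}\le2e^{4\beta}/\gamma$. These conditions are independent, and each has a fixed probability less than one. A union bound over the $2^n$ sets of leaves gives $V(n,n)\le e^{-n^2/C}$. The lower bound is in Appendix~\ref{app:lower}.

\subsection{A center that gains nothing}

We prove (iii). Here $\gamma\le\alpha\le0$, so $\rho_y\ge0$. Let $J_y(t)=\int_0^t(1-m_y)$ and $Y=\sum_yc_y(0)e^{|\alpha|J_y}$. Then $c_y=c_y(0)e^{|\alpha|J_y}/Y$, and by Eq.~\eqref{theta}
\[
\frac{d\ln Y}{dt}=|\alpha|\sum_yc_y(1-m_y)\le\frac{|\alpha|}{\beta}\sum_y\frac{d\ln m_y}{dt}.
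\]
Since $m_y\le1$, $Y$ is bounded. Each $c_y$ is therefore bounded away from zero, and $\theta_y\to\infty$. All leaves are attached.

\subsection{Leaves that compete for the center}

We first explain Eq.~\eqref{main} informally. Suppose $k$ leaves rise together, with $c_y=1/k$ and $\dot m=\beta m(1-m)/k$. A leaf that gets ahead receives more attention and gets further ahead. There are $k-1$ such unstable modes, each with rate $\sqrt{\alpha\beta m(1-m)/k}$. Over the whole rise, each is amplified by the exponential of
\[
\sqrt{\frac{\alpha k}{\beta}}\int_0^1\frac{dm}{\sqrt{m(1-m)}}=\pi\sqrt{\frac{\alpha k}{\beta}}.
\]
Tuning all of them to this precision costs the volume in Eq.~\eqref{main}. Appendix~\ref{app:lower} turns this picture into a lower bound.

The upper bound must exclude every cheaper route. One candidate is for the center to recruit its leaves a few at a time. This is ruled out by an exact inequality: the shares sum to at most one even when each is measured at its own time.

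\begin{lemma}\label{lem:level}
Let $\gamma\le0<\alpha$ and $\ell\in(0,1)$. For each leaf whose $m_y$ takes the value $\ell$, let $t_y(\ell)$ be the time at which it does. Then $\sum_yc_y(t_y(\ell))\le1$.
\end{lemma}

\begin{proof}
The function $q_{0y}(t)-\alpha\ell t$ has derivative $\alpha(m_y-\ell)$, so it attains its minimum $\psi_y$ at $t_y=t_y(\ell)$. With sums over the leaves in question,
\[
c_y(t_y)\le\frac{e^{\psi_y}}{\sum_ze^{q_{0z}(t_y)-\alpha\ell t_y}}\le\frac{e^{\psi_y}}{\sum_ze^{\psi_z}}.\qedhere
\]
\end{proof}

Another candidate is for the links between leaves, which number about $n^2$, to push the leaves toward the center or to stabilize their race. Appendix~\ref{app:avoid} shows that the push is negligible. Appendix~\ref{app:rate} deduces that every successful trajectory, outside a negligible set, accumulates the instability computed above. Appendix~\ref{app:volume} converts this instability into a bound on volume. That step must avoid losing even a constant factor per coordinate, since $n^2\gg k^{3/2}$.

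The conversion draws on two classical ideas: bounding volume expansion with an increasing indefinite form~\cite{Woj}, and using shadowing to relate expansion to the volume of the orbits that survive~\cite{BR}. Our system is not uniformly hyperbolic and its dimension grows, so we prove the estimates we need directly.

\section{Discussion}
\label{sec:disc}

We have measured the basins of large stars for link learning without exploration, with actions held at a pure equilibrium and $\beta>0$. The three regimes reflect two obstacles. When leaves gain from each other, order $n^2$ pairs must be kept from forming. When they do not, a center that gains from its leaves still favors those that are ahead, and this costs order $n^{3/2}$ in the exponent. A center that loses from every encounter turns to the leaves that seek it least, and so recruits them all. In particular, reciprocated links can persist even though one side would prefer isolation.

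The estimates in (i) and (ii) are asymptotic, and we have not tried to make their error terms small at moderate $n$. In case (i) we have not found the constant in the exponent, nor treated stars that contain only part of the population. Random initial actions and positive exploration are also outside the theorem. It would be interesting to know whether the $k^{3/2}$ law persists in those settings.

\appendix

\section{Mutual Avoidance among the Leaves}
\label{app:avoid}

In Appendices~\ref{app:avoid}--\ref{app:volume} we assume $\gamma\le0<\alpha$. Thus $X_{y0}$ increases, while $X_{yz}$ is nonincreasing for leaves $y,z$.

Put $\eta_0=e^{-480}/2$ and $\Gamma=80e^{480}$. Call a leaf $y$ \emph{regular} if $Z_y(0)\le2n$ and, for every $\eta\in[\eta_0,1]$, at least $\eta n/10$ of the leaves $z=y+1,\dots,y+\lfloor(n-1)/2\rfloor$ (mod $n$) satisfy $E_{yz}\ge1$ and $E_{zy}\le\eta$. The expected number of such $z$ exceeds $0.11\eta n$. By Chernoff's bound, used on a finite grid of $\eta$ for the second requirement, each requirement fails with probability at most $e^{-n/C}$. For each requirement, the failures at different $y$ are independent.

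\begin{lemma}\label{lem:reg}
If at most $\eta_0n/20$ leaves are irregular, then $g_y(t)\le\Gamma/n$ for all regular $y$ and all $t\ge0$.
\end{lemma}

\begin{proof}
Let $g^*$ be the maximum of $g_y$ over regular leaves, and let
\[
J(t)=1+|\gamma|\int_0^tg^*(s)e^{-|\gamma|s/(6n)}ds.
\]
Suppose $J(t)\le e^{480}$, and let $y$ be regular. If $X_{y0}(t)\ge n$, then $g_y(t)\le1/n$. Otherwise $g_y\ge1/(3n)$ on $[0,t]$. In that case take $\eta=1/(2J(t))$. At least $\eta n/20$ regular leaves $z$ have $E_{yz}\ge1$ and $E_{zy}\le\eta$. For each of them, as long as $X_{yz}\ge1/2$ and $s\le t$,
\[
X_{zy}(s)\le\eta e^{-|\gamma|s/(6n)},\qquad \ln\frac{E_{yz}}{X_{yz}(s)}=|\gamma|\int_0^sg_zX_{zy}\le\eta J(t)=\frac12<\ln2.
\]
So $X_{yz}(t)\ge1/2$, and $Z_y(t)\ge\eta n/40$.

In both cases $g_y(t)\le80J(t)/n$. Hence $\dot J/J\le(80|\gamma|/n)e^{-|\gamma|t/(6n)}$, which gives $\ln J<480$. The assumption on $J$ therefore holds for all times.
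\end{proof}

Fix a large constant $B$. Call an initial condition \emph{typical} if the following hold.
\begin{enumerate}
\item[(T1)] At most $B\sqrt n$ leaves are irregular.
\item[(T2)] The weights $E_{xy}$ that exceed $n^{1/6}$ have sum at most $Bn^{3/2}$.
\item[(T3)] For every set $U$ of leaves, $\sum_{z\in U}\sum_yE_{yz}\le2n|U|+Bn^{3/2}$.
\item[(T4)] $\ln E_{y0}\ge-Bn^{3/2}$ for every leaf.
\end{enumerate}
The probability of being atypical is at most $e^{-Bn^{3/2}/C}$, with $C$ independent of $B$. For (T1), use independence and a union bound over sets of leaves. For (T2), use Markov's inequality and $\mathbb E\exp(\frac12E\,1_{E>K})\le1+2e^{-K/2}$. For (T3), use $\mathbb Ee^{E/2}=2$ and a union bound over $U$. The bound for (T4) is immediate.

Fix also $\delta\in(0,1/2)$. From now on constants may depend on $B$, $\delta$ and $\kappa$. By Eq.~\eqref{theta},
\begin{equation}
\dot m_y=\beta c_ym_y(1-m_y)+m_yg_y|\dot Z_y|.
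\label{push}
\end{equation}
The next lemma shows that the second term contributes little while $m_y\in[\delta,1-\delta]$.

\begin{lemma}\label{lem:tame}
For a typical initial condition there is a set of $n-o(n)$ regular leaves, called tame, which have $m_y(0)<\delta$ and satisfy
\[
\sum_{y\ {\rm tame}}\int_{\{t:\,\delta\le m_y\le1-\delta\}}m_yg_y|\dot Z_y|\,dt=o(n).
\]
The errors are uniform over typical initial conditions.
\end{lemma}

\begin{proof}
Let $t_*=n\sqrt{\ln n}$, and call a regular leaf tame if $X_{y0}(t_*)\le n^{3/4}$. By (T2), only $o(n)$ leaves have $E_{y0}>n^{2/3}$. Since $\sum_y\dot q_{y0}=\beta$, only $o(n)$ of the scores $q_{y0}$ gain $\frac1{12}\ln n$ by time $t_*$. So $n-o(n)$ leaves are tame. They satisfy $m_y(t_*)\le\Gamma n^{-1/4}<\delta$, and $g_y\ge1/(3n)$ on $[0,t_*]$.

There is nothing more to prove if $\gamma=0$. If $\gamma<0$, Eq.~\eqref{pair} gives $X_{yz}X_{zy}\le C/\ln n$ at time $t_*$ for tame $y,z$. While $m_y\le1-\delta$, we have $g_y=(1-m_y)/Z_y\ge\delta/(2n)$, and so
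\[
\dot X_{yz}/\dot X_{zy}=g_z/g_y\le2\Gamma/\delta.
\]
The decrease of $X_{yz}$ while $m_y\in[\delta,1-\delta]$ is thus at most
\[
\min\{X_{yz}(t_*),\,(2\Gamma/\delta)X_{zy}(t_*)\}\le C/\sqrt{\ln n}.
\]
If $z$ is not tame, the decrease is at most $E_{yz}$, and these terms sum to $o(n^2)$ by (T3). The total decrease is therefore $o(n^2)$. Multiplying by $m_yg_y\le\Gamma/n$ proves the claim.
\end{proof}

\section{Instability Accumulated on the Way to a Star}
\label{app:rate}

Define
\[
\Lambda(t)=\sum_{y\ {\rm regular}}\sqrt{\alpha\beta c_ym_y(1-m_y)},\qquad
I_\delta=\sqrt{\frac\alpha\beta}\int_\delta^{1-\delta}\frac{d\ell}{\sqrt{\ell(1-\ell)}}.
\]

\begin{lemma}\label{lem:rate}
Suppose the initial condition is typical and at least $k\ge\kappa n$ leaves are attached. Then there are times $0\le t_a\le t_b\le Cn^{5/2}$ with $t_b-t_a\le Cn$ and
$\int_{t_a}^{t_b}\Lambda\,dt\ge(I_\delta-o(1))k^{3/2}$.
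\end{lemma}

\begin{proof}
Let $U_\ell(t)$ and $L_\ell(t)$ be the total shares of the leaves with $m_y\ge\ell$ and with $m_y\le\ell$. For $s<t$,
\[
c_y(s)c_z(t)=c_y(t)c_z(s)\exp\Big[-\alpha\int_s^t(m_y-m_z)\Big].
\]
Since each $m_y$ increases, summation gives
\begin{equation}
U_{\ell'}(s)L_\ell(t)\le e^{-\alpha(\ell'-\ell)(t-s)}\qquad(\ell<\ell').
\label{noreturn}
\end{equation}

Let $t_a$ and $t_b$ be the first times at which $\int_0^tU_\delta$ and $\int_0^tU_{1-\delta/2}$ reach one. From $\beta c_y\le\dot\theta_y$, (T2) and (T4), we get $\int_0^\infty(1-U_{1-\delta/2})\le Cn^{5/2}$. Hence $t_a\le t_b\le Cn^{5/2}$. Integrating Eq.~\eqref{noreturn} in both time variables gives
\begin{equation}
\int_{t_a}^\infty L_{\delta/2}\le C,\qquad\int_{t_b}^\infty L_{1-\delta}\le C.
\label{waste}
\end{equation}
Each leaf has $\int c_y\,dt\le C$ over the times when $\delta/2<m_y<1-\delta/2$. The shares sum to one, so $t_b-t_a\le Cn$.

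Choose $k$ attached leaves; sums below run over them. For a tame one and $\ell\in[\delta,1-\delta]$ with $t_y(\ell)\in[t_a,t_b]$, let $\lambda_y(\ell)\in[0,1]$ be the value of $\beta c_ym_y(1-m_y)/\dot m_y$ at $t_y(\ell)$. In all other cases put $\lambda_y(\ell)=0$. By the definition of $t_a$ and Eq.~\eqref{waste}, the leaves with $m_y\in[\delta,1-\delta]$ receive total attention $O(1)$ outside $[t_a,t_b]$. Equation~\eqref{push} and Lemma~\ref{lem:tame} therefore give
\begin{equation}
\int_\delta^{1-\delta}\sum_y(1-\lambda_y)\,d\ell=o(n).
\label{deficit}
\end{equation}

Changing variables from $t$ to $\ell=m_y$ for each leaf, and omitting terms with $\lambda_y=0$, we have
\[
\int_{t_a}^{t_b}\Lambda\,dt\ge\sqrt{\frac\alpha\beta}\int_\delta^{1-\delta}\sum_y\frac{\lambda_y(\ell)}{\sqrt{c_y(t_y(\ell))}}\,\frac{d\ell}{\sqrt{\ell(1-\ell)}}.
\]
By convexity, $c^{-1/2}\ge\sqrt k\,(3-kc)/2$. By Lemma~\ref{lem:level}, the inner sum is then at least $k^{3/2}-\frac32\sqrt k\sum_y(1-\lambda_y)$. Equation~\eqref{deficit} completes the proof.
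\end{proof}

\section{From Instability to Volume}
\label{app:volume}

We prove the upper bound in (ii). We add tiny kicks to selected scores at selected times, and show that the probability of following a successful trajectory drops by at most a factor of two. We then show that, for each initial condition, very few kick sequences achieve this.

\subsection{Choice of the kicks}

Consider a trajectory as in Lemma~\ref{lem:rate}. Put $\Delta=n^{2/3}$, $\eps=1/\ln n$ and $t_i=\lfloor t_a\rfloor+i\Delta$. The windows $[t_i,t_{i+1}]$, $0\le i<M=\lceil Cn^{1/3}\rceil$, cover $[t_a,t_b]$, and $t_M\le n^3$.

For a regular leaf $z$, let $b_{zy}=\Gamma\Delta X_{zy}(t_i)/n$, so that $c_{zy}\le b_{zy}/\Delta$ throughout window $i$. A pair of leaves is \emph{light} in this window if it has a regular member and, for each regular member $z$, the other member $y$ satisfies
\begin{equation}
b_{zy}\int_{t_i}^{t_{i+1}}c_{yz}\,dt\le\eps^2.
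\label{light}
\end{equation}
Let $H_i$ consist of all other pairs, including all spokes. If $\gamma=0$, it consists of the spokes alone. We claim that
\begin{equation}
r:=\sum_i|H_i|\le Cn^{4/3}\ln^2n.
\label{count}
\end{equation}

Spokes and pairs of irregular leaves contribute $O(nM)$. For the other pairs, a failure of Eq.~\eqref{light} means
\[
X_{zy}(t_i)\int_{t_i}^{t_{i+1}}c_{yz}>\vartheta:=\eps^2n^{1/3}/\Gamma.
\]
Suppose first that $E_{yz},E_{zy}\le n^{1/6}$. If $y$ is regular, the left side is at most $\Gamma<\vartheta$. If $y$ is irregular, a failure requires $\int c_{yz}>\vartheta n^{-1/6}$. Since $\sum_zc_{yz}\le1$, there are at most $B\sqrt n\,M\Delta n^{1/6}/\vartheta=O(n^{4/3}\ln^2n)$ such failures.

By (T2) there remain $O(n^{4/3})$ pairs, with total initial weight $O(n^{3/2})$. Each failure multiplies $X=X_{zy}$ by at most $e^{-|\gamma|\vartheta/X}$, and so reduces it by at least $\frac12\min(X,|\gamma|\vartheta)$. A failure also requires $X>\vartheta/\Delta$. Each ordered pair thus fails at most $C(E_{zy}/\vartheta+\ln n)$ times. This proves Eq.~\eqref{count}.

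Divide the typical initial conditions with at least $k$ attached leaves into classes, according to the set of regular leaves, the integer $t_0$ and the sets $H_i$. By Eq.~\eqref{count} there are $e^{o(n^{3/2})}$ classes. Fix one class $\mathcal A$. For $\xi=(\xi_0,\dots,\xi_{M-1})\in[0,n^{-30}]^r$, the \emph{kicked} dynamics adds $\xi_i\in\mathbb R^{H_i}$ to the coordinates $(q_e^+)_{e\in H_i}$ at time $t_i$.

\subsection{Shadowing}

\begin{lemma}\label{lem:bvp}
Let $D(t)$ be positive semidefinite with $\|D\|\le C$. Suppose $\dot u=SDu$ on $[0,t_M]$, apart from jumps whose Euclidean norms sum to $J$. If $u^-(0)=0$ before the jumps and $u^+(t_M)=0$ after them, then $\sup\|u\|\le C(1+t_M)J$.
\end{lemma}

\begin{proof}
Let $U=\sup\|u\|$ and $F=\int\langle u,Du\rangle$. The jumps change $\Omega$ by at most $CUJ$. Initially $\Omega\ge\|u(0)\|^2/C$, and finally $\Omega\le0$. So Eq.~\eqref{cone} gives $\|u(0)\|^2+F\le CUJ$. As $\|\dot u\|^2\le C\langle u,Du\rangle$,
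\[
U\le\|u(0)\|+J+C\sqrt{t_MF}\le J+C\sqrt{(1+t_M)UJ}.\qedhere
\]
\end{proof}

Fix $q^-(0)$, and let $G_\xi$ map $q^+(0)$ to $q^+(t_M)$ under the kicked dynamics. By Eq.~\eqref{cone}, $\|G_\xi(v)-G_\xi(v')\|\ge\|v-v'\|/C$. Thus $G_\xi$ is a proper injective local diffeomorphism of Euclidean space, and hence a diffeomorphism. Let $\Theta_\xi$ be the map of initial conditions that keeps $q^-(0)$ and applies $G_\xi^{-1}G_0$ to $q^+(0)$. By Lemma~\ref{lem:bvp}, the kicked trajectory from $\Theta_\xi(q)$ stays within $Cn^{-25}$ of the original trajectory from $q$ up to time $t_M$.

We next show that $\Theta_\xi$ nearly preserves volume. Let $D_0,D_1$ be the Hessians along these two trajectories, so that $\|D_1-D_0\|\le Cn^{-25}$. Let $P$ be the propagator of $S[(1-\lambda)D_0+\lambda D_1]$. Let $\iota$ and $\iota^{\sf T}$ be the inclusion of, and the projection onto, the $+$ coordinates. The matrix $L=\iota^{\sf T}P(t_M,0)\iota$ is invertible by Eq.~\eqref{cone}. Variation of constants gives
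\[
\frac{d}{d\lambda}\ln|\det L|=\int_0^{t_M}\operatorname{tr}[S(D_1-D_0)\Pi(t)]\,dt,\qquad
\Pi(t)=P(t,0)\,\iota L^{-1}\iota^{\sf T}P(t_M,t).
\]
For any $v$, the solution that starts at $-\iota L^{-1}\iota^{\sf T}P(t_M,t)v$ and jumps by $v$ at time $t$ satisfies the conditions of Lemma~\ref{lem:bvp}. Just before the jump it equals $-\Pi(t)v$. Hence $\|\Pi\|\le Cn^3$, and the integral is $O(n^{3+2+3-25})$.

The Jacobian of $\Theta_\xi$ is the ratio of the values of $\det L$ at $\lambda=0$ and $\lambda=1$, so it is $1+o(1)$. By (T2), the initial density $\prod\exp(q_{xy}-e^{q_{xy}})$ also changes by a factor $1+o(1)$ on $\mathcal A$. Therefore $\mathbb P(\Theta_\xi\mathcal A)\ge\frac12\mathbb P(\mathcal A)$ for every $\xi$. Put $\mathcal K(q)=\{\xi:q\in\Theta_\xi\mathcal A\}$. Integrating over $\xi$ gives
\begin{equation}
\mathbb P(\mathcal A)\le2n^{30r}\sup_q\operatorname{vol}\mathcal K(q).
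\label{fubini}
\end{equation}

\subsection{Injectivity}

Fix the initial condition $q$. Let $o_i$ be the increment of $(q_e^+)_{e\in H_i}$ on the kicked trajectory, from just before $t_i$ to just before $t_{i+1}$. The map $\xi\mapsto o=(o_i)$ takes values in a box of volume $(Cn)^r$. We show that it is injective on $\mathcal K(q)$.

For $\xi\in\mathcal K(q)$, the kicked trajectory is close to a trajectory from $\mathcal A$. So for a light pair with regular member $z$,
\begin{equation}
c_{zy}\le2b_{zy}/\Delta\quad\text{in window }i,\qquad\int_{t_i}^{t_{i+1}}c_{yz}\le2\eps^2/b_{zy},
\label{light2}
\end{equation}
where $b_{zy}$ is now computed from the kicked trajectory just before $t_i$.

Let two elements of $\mathcal K(q)$ first differ in window $i$. Their trajectories $c,\tilde c$ then have the same numbers $b_{zy}$ in that window. Let $u$ be the difference of their scores, and put
\[
F_{xy}(t)=\int_{t_i}^t(c_{xy}-\tilde c_{xy})\ln(c_{xy}/\tilde c_{xy})\ge0.
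\]
Equation~\eqref{cone} reads $\Omega(u(t))=\Omega(u(t_i+))+\sum\nu_xF_{xy}$, and the first term is positive. On a light pair $u$ starts from zero. Since $(c-\tilde c)^2\le(c+\tilde c)(c-\tilde c)\ln(c/\tilde c)$, the Cauchy--Schwarz inequality gives
\begin{equation}
u_{yz}^2\le\gamma^2F_{zy}\int_{t_i}^{t_{i+1}}(c_{zy}+\tilde c_{zy}),
\label{cs}
\end{equation}
and likewise with $y,z$ exchanged. By Eq.~\eqref{light2}, $|u_{yz}u_{zy}|\le C\eps(F_{yz}+F_{zy})$. Writing $\Omega_H$ for the part of $\Omega$ that belongs to $H_i$, we obtain
\begin{equation}
\Omega_H(u(t))\ge(1-C\eps)\,\Omega(u(t))>0.
\label{dom}
\end{equation}
Hence $u_e^+\ne0$ for some $e\in H_i$ at the end of the window, and the two values of $o_i$ differ.

\subsection{The Jacobian}

The derivative of $\xi\mapsto o$ is block triangular, with diagonal blocks $L_i=\partial o_i/\partial\xi_i$. Fix $\xi\in\mathcal K(q)$ and a window. Let $\mathcal V(t)$ be the span of the tangent vectors obtained by differentiating $q(t)$ with respect to the entries of $\xi_i$. Let $\mathcal G(t)$ be their Gram matrix for $\Omega$.

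Equations~\eqref{cs} and~\eqref{dom} hold on $\mathcal V$ by the same proof, with $\tilde c=c$ and with $F_{xy}$ the integral of the squared variation of $c_{xy}$ divided by $c_{xy}$. In particular $\mathcal G$ is positive definite. At the start of the window $\det\mathcal G\ge C^{-|H_i|}$. At its end, Eq.~\eqref{dom} gives $\det\mathcal G\le C^{|H_i|}(\det L_i)^2$.

For a vector $f$, let $\|f\|_*^2=\max_{0\neq u\in\mathcal V}\langle f,u\rangle^2/\Omega(u)$. This equals the sum of $\langle f,u\rangle^2$ over an $\Omega$-orthonormal basis of $\mathcal V$. Define $f_y$ and $h_y$ by
\[
\langle f_y,u\rangle=u_{0y}-\sum_zc_zu_{0z},\qquad\langle h_y,u\rangle=u_{y0}-\sum_z\hat c_{yz}u_{yz}.
\]
The form $\langle u,Du\rangle$ is the sum over agents of $\nu_x$ times the variance of $u_{x\cdot}$ under $c_{x\cdot}$. At a leaf, this variance is at least $m_y(1-m_y)\langle h_y,u\rangle^2$. Summing over an orthonormal basis,
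\begin{equation}
\frac{d}{dt}\ln\det\mathcal G\ge\sum_{y\ {\rm regular}}\Big[\frac\beta\alpha c_y\|f_y\|_*^2+m_y(1-m_y)\|h_y\|_*^2\Big].
\label{trace}
\end{equation}

Split $h_y=h_y'+h_y''$ into its parts on $H_i$ and on the light pairs. For regular $y$, Eqs.~\eqref{cs} and~\eqref{light2} give
\begin{equation}
(1-m_y)\|h_y''\|_*^2\le C\sum_{z:\,\{y,z\}\ {\rm light}}\hat c_{yz}\,c_{yz}\int_{t_i}^{t_{i+1}}c_{zy}\le\frac{C\eps^2}{\Delta}.
\label{err}
\end{equation}

By Eq.~\eqref{dom}, $\mathcal V$ projects onto a subspace of dimension $|H_i|$ on which $\Omega_H$ is positive definite. As $\Omega_H$ has signature $(|H_i|,|H_i|)$, it is negative definite on the $\Omega_H$-orthogonal complement. If $f$ is supported on $H_i$, the functional $\langle f,\cdot\rangle$ is represented with respect to $\Omega_H$ by $2Sf$. Splitting $2Sf$ between the two subspaces gives
\[
\|f\|_*^2\ge(1-C\eps)\,\Omega_H(2Sf)=2(1-C\eps)\langle f,Sf\rangle.
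\]
For $f=af_y+h_y'/a$ we have $\langle f,Sf\rangle=2\alpha(1-c_y)$. The triangle inequality and minimization over $a>0$ then yield
\begin{equation}
\|f_y\|_*\|h_y'\|_*\ge(1-C\eps)\,\alpha(1-c_y).
\label{unc}
\end{equation}

Insert $\|h_y\|_*^2\ge(1-\eps)\|h_y'\|_*^2-\eps^{-1}\|h_y''\|_*^2$ in Eq.~\eqref{trace}. Equations~\eqref{err} and~\eqref{unc}, the arithmetic--geometric mean inequality and $\sum c_y=1$ give
\[
\frac12\frac{d}{dt}\ln\det\mathcal G\ge(1-C\eps)\Lambda(t)-Cn^{1/3}.
\]
The values of $\Lambda$ on the kicked trajectory and on the trajectory it shadows agree up to a factor $1+o(1)$. Summing over windows and using Lemma~\ref{lem:rate},
\[
\sum_i\ln|\det L_i|\ge(I_\delta-o(1))k^{3/2}-Cn^{4/3}-Cr.
\]

By injectivity and a change of variables, $\operatorname{vol}\mathcal K(q)\le(Cn)^r\exp[-(I_\delta-o(1))k^{3/2}]$. Now use Eqs.~\eqref{count} and~\eqref{fubini}, sum over the classes, and add the atypical set:
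\[
V(n,k)\le\exp[-(I_\delta-o(1))k^{3/2}]+e^{-Bn^{3/2}/C}.
\]
The last constant does not depend on $B$. Taking $B$ large and then $\delta\to0$ proves the upper bound in (ii), since $I_\delta\to\pi\sqrt{\alpha/\beta}$.

\section{Construction of Initial Networks in the Basin}
\label{app:lower}

We prove the lower bounds in (i), where $k=n$, and in (ii). We first find a trajectory on which leaves $1,\dots,k$ keep nearly equal shares until $t_f=14k\ln n/\beta$. We then bound how much its initial condition may be changed.

\subsection{Trapping and shooting}

Suppose that at some time
\begin{equation}
c_y\ge0.55/k,\qquad\theta_y\ge2\ln n\qquad\text{for all }y\le k.
\label{trap}
\end{equation}
As long as these shares stay above $1/(2k)$, we have $\dot\theta_y\ge\beta/(4k)$. Indeed, $\rho_y\ge0$ in case (ii), and $|\rho_y|\le\gamma n^{-2}$ in case (i). So $\int(1-m_y)=O(1/n)$ from that time on. Since $d\ln c_y/dt\ge-\alpha(1-m_y)$, no share ever falls to $1/(2k)$. All $k$ leaves are therefore attached.

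Take $q_{0y}(0)\in[0,1/n]$ for $y\le k$, an event of probability $e^{-O(n\ln n)}$. Fix all initial scores except $\phi=(q_{y0}(0))_{y\le k}$. Let $\phi$ range over the set where $\max\phi=\phi_0$ and $\osc\phi\le R$, with $\osc=\max-\min$. Modulo constant vectors, this set is a ball. Put $\chi(t)=(q_{0y}(t))_{y\le k}$. Let $\tau(\phi)$ be the first time at which $\osc\chi=\eps$, or $t_f$ if that comes earlier. The parameters $\phi_0$, $R$ and $\eps\le1/2$ are chosen below.

The leaves $y>k$ will have total share $o(1)$, so for $t\le\tau$ and $y\le k$,
\begin{equation}
\frac1{2k}\le\frac{(1-o(1))e^{-\eps}}{k}\le c_y\le\frac{e^\eps}{k}\le\frac2k.
\label{shares}
\end{equation}
We will verify two properties.
\begin{enumerate}
\item[(S1)] If $\osc\chi(\tau)=\eps$, then $|\rho_y(\tau)|<\beta\eps/(4k)$ for all $y\le k$.
\item[(S2)] If $\osc\phi=R$ and $\phi_z$ is minimal, then $\chi_z(\tau)$ is not maximal.
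\end{enumerate}

These imply that $\tau=t_f$ for some $\phi$. To see this, suppose $\osc\chi(\tau)=\eps$, and let $d=\chi_y-\chi_z$ realize the oscillation. Then $\dot d(\tau)\ge0$ and $c_y-c_z\ge\eps/(2k)$. If $\dot d(\tau)=0$, then $m_y=m_z$, and (S1) gives $\ddot d(\tau)>0$. This would make $d>\eps$ just before $\tau$. So $\dot d(\tau)>0$, and it follows that $\tau$ is continuous in $\phi$.

If $\osc\chi(\tau)$ never vanished, the map $\phi\mapsto-R\chi(\tau)/\osc\chi(\tau)$ would have a fixed point modulo constants, by Brouwer's theorem. That contradicts (S2). So some $\phi$ has $\osc\chi(\tau)=0$, and hence $\tau=t_f$. We call its trajectory the \emph{reference}.

\subsection{The reference in case (ii)}

Take $\eps=1/\ln n$, $R=\ln^2n$ and $\phi_0=-2\ln n$. Require that all leaves be regular and that all initial weights between leaves be at most $3\ln n$. This has probability $1-o(1)$, and Lemma~\ref{lem:reg} then applies to every leaf.

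For $y>k$, take $q_{0y}(0),q_{y0}(0)\in[-2R-1,-2R]$, at a cost $e^{-O(n\ln^2n)}$ in probability. As long as $c_y\le n^{-2}$ and $t\le t_f$, such a leaf has $m_y\le2\Gamma e^{-2R}/n$, and hence $c_y\le e^{1-2R}$. So these bounds hold until $t_f$.

Let $t_*=k\ln n/(2\beta)$. Until $\min(\tau,t_*)$, every leaf has $X_{y0}\le1/n$ and $m_y\le\Gamma n^{-2}$. Hence $\osc\chi=O(\ln n/n)$ there, and $\tau>t_*$. Lemma~\ref{lem:reg} gives $Z_y(t_*)\ge n/\Gamma-1/n$.

If $\gamma<0$, Eq.~\eqref{pair} and $g_y\ge1/(3n)$ give $X_{yz}X_{zy}\le C/\ln^2n$ at $t_*$, and so at all later times. Thus $|\dot Z_y|\le C/\ln^2n$ after $t_*$, which is trivially true for $\gamma=0$ as well. Consequently
\begin{equation}
Z_y\ge\frac n{2\Gamma},\quad\hat c_{yz}\le\frac{C\ln n}{n}\quad\text{on }[0,t_f],\qquad
0\le\rho_y\le\frac C{n\ln^2n}\quad\text{on }[t_*,t_f].
\end{equation}
This proves (S1). It also gives $|\dot\theta_y|\le C\ln n/n$ up to time $\tau$.

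If $\phi_z=\phi_0-R$, then $X_{z0}\le n^{26}e^{-R}$ up to time $\tau$, so $\chi_z(\tau)\le2/n$. Were this the maximum, all entries of $\chi(\tau)$ would lie in $[0,2/n]$, and $\tau$ would equal $t_f$. But by Eq.~\eqref{shares}, a leaf with $\phi_y=\phi_0$ has $m_y\ge3/4$ from time $8k\ln n/\beta$ on. Its score $\chi_y(t_f)$ is then large. This proves (S2).

On the reference, $|m_y-m_z|\le n^{-1/3}$ for all $y,z\le k$ and $t\le t_f$. This is clear before $t_*$. A larger gap at a later time would have exceeded $n^{-1/3}/2$ throughout the preceding $\sqrt n$ time units, changing $\chi_y-\chi_z$ by more than $2\eps$. It follows that all $k$ leaves have $m_y\ge1/2$ at time $8k\ln n/\beta$, and $\theta_y(t_f)\ge3\ln n$.

\subsection{The reference in case (i)}

Fix $N>\max(2,16\gamma/\beta)$. Take $\eps=1/2$, $R=\ln8$ and $\phi_0=\ln(8Nn)$. Require $E_{yz}\in[1,2]$ for all leaves $y,z$, an event of probability $e^{-O(n^2)}$.

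Initially $m_y\ge1/2$ and $c_{yz}\le2/(Nn)$. While these bounds hold and $t\le\tau$,
\[
|\rho_y|<\frac\beta{8n},\qquad\dot\theta_y\ge\frac\beta{4n},\qquad
\frac{d\ln c_{yz}}{dt}\le\gamma c_{zy}-\beta c_ym_y\le-\frac\beta{8n}.
\]
So the bounds persist, and (S1) holds. Also $\gamma\int_0^\tau c_{zy}\le1$, whence $\hat c_{yz}\le C/n$.

For (S2), let $\phi_y-\phi_z=R$. Then $\theta_y(0)-\theta_z(0)\ge\ln4$, and both values are bounded. Since $|\dot\theta|\le C/n$, we have $m_y-m_z\ge1/C$ until $\min(\tau,n/C)$. This forces $\tau=O(1)$. On the other hand $\tau\ge(\eps-1/n)/\alpha$. Hence $\chi_y(\tau)>\chi_z(\tau)$, which proves (S2). On the reference, again $\theta_y(t_f)\ge3\ln n$.

\subsection{The width of the basin}

Consider trajectories whose scores are all within $1/n$ of the reference. They have $\hat c_{yz}\le K/n$ with $1\le K=O(\ln n)$, and $c_y\le\bar c=e^{2\eps}/k$. They also have $m_y(1-m_y)\le\mu(t)$, where $\mu=1$ in case (i) and
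\[
\mu=e^\eps\big[m_1(1-m_1)+n^{-1/3}\big]
\]
in case (ii), evaluated on the reference. In both cases $|\dot\mu|/\mu\le CK/n$.

For a tangent vector $u$, use Euclidean norms to define
\[
p=\|(u_{0y})\|,\qquad v=\|(u_{y0})\|+\sqrt{K/n}\,\|(u_{yz})\|.
\]
The vectors $(\langle h_y,u\rangle)_y$ and $(\bar u_z)_z$, where $\bar u_z=\sum_xc_{zx}u_{zx}$, have norm at most $v$ by Jensen's inequality. The linearized equations are
\[
\dot u_{0y}=\alpha m_y(1-m_y)\langle h_y,u\rangle,\qquad
\dot u_{y0}=\beta c_y\langle f_y,u\rangle,\qquad
\dot u_{yz}=\gamma c_{zy}(u_{zy}-\bar u_z).
\]
They give $\dot p\le\alpha\mu v$ and $\dot v\le\beta\bar c\,p+CK^{3/2}v/n$. Hence $v+\sqrt{\beta\bar c/(\alpha\mu)}\,p$ grows by a factor of at most $e^W$, where
\[
W=\int_0^{t_f}\Big[\sqrt{\alpha\beta\bar c\mu}+\frac{|\dot\mu|}{2\mu}+\frac{CK^{3/2}}n\Big]dt.
\]
In case (i), $W=O(\sqrt n\ln n)$. In case (ii), $\dot\theta_1\ge(1-o(1))\beta/k$, and so $\int\sqrt{m_1(1-m_1)}\,dt\le(\pi+o(1))k/\beta$. All other terms contribute $O(n^{1/3}\ln n)$. Thus
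\[
W\le\big(\pi\sqrt{\alpha/\beta}+o(1)\big)\sqrt k.
\]

Now change each entry of $\phi$ by at most $n^{-3}e^{-W}$. Apply the tangent estimate along the segment of initial conditions, up to the first time any of these trajectories leaves the $1/n$ neighborhood. It bounds every change of score by $Cn^{-2}$, so none leaves before $t_f$. At $t_f$, Eq.~\eqref{trap} holds, and all $k$ leaves are attached.

On this cube, the density of $\phi$ is at least $e^{-Cn^2}$ in case (i), and at least $e^{-Cn\ln^2n}$ in case (ii). Integrating over the other initial scores gives
\[
V(n,n)\ge e^{-Cn^2}\quad\text{in case (i)},\qquad
V(n,k)\ge\exp\big[-\big(\pi\sqrt{\alpha/\beta}+o(1)\big)k^{3/2}\big]\quad\text{in case (ii)}.
\]
This completes the proof of the theorem.

\end{document}
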